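# A Short Entropy Proof of Asymptotic Optimality for Weighted Age of Information Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider $N$ linear agents of finitely many types and a base station that can update at most $\alpha N$ of them per slot. Aggarwal, uz Zaman, Bastopcu and Başar schedule these updates by solving a rate-constrained relaxation and refusing excess requests uniformly at random. Their main theorem bounds the resulting loss in weighted age of information by $\mathcal O(1/\sqrt N)$. We give a short, self-contained proof for the same policy, with its randomization tuned to make the rate constraint tight. The proof allows arbitrary initial ages, and assumes that $\alpha$ is fixed and that each plant has spectral radius below $(1-\alpha)^{-1/2}$. An entropy inequality shows that the backlog of refused requests changes slowly, and a count of the agents then shows that it is small. Under the original controllability, observability and contraction assumptions, we also give a short proof of the accompanying $\epsilon$–Nash theorem, with $\epsilon=\mathcal O(1/\sqrt N)$.

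## I. Introduction

When many control loops share one downlink, a base station (BS) must decide in every slot which controllers receive a fresh measurement. The authors of [1] measure the effect of these decisions by a weighted age of information (WAoI). They relax the bandwidth limit to an average rate, obtain a randomized threshold policy, and restore feasibility by random truncation. Their main result [1, Theorem 2] is that truncation costs $\mathcal O(1/\sqrt N)$ per agent. They then use this scheduler to construct an approximate Nash equilibrium of a consensus game [1, Theorem 4].

In this paper, we prove the scheduling theorem by following one quantity, the number of refused requests. We treat the game afterwards.

**Related Literature:** The argument in [1] passes through discounted value iteration, a vanishing-discount theorem, the theory of constrained Markov decision processes (MDPs), and an auxiliary penalized policy. The truncation scheme appears earlier in Tang et al. [2]. Penalized comparison policies are also used in [3], and in [4], which studies maximum-age tie-breaking instead of uniform selection.

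The comparison in [1] rests on a lemma stated without proof [1, Lemma 3], and on a variance bound for the untruncated system in stationarity. That bound can fail from other initial ages. With one type, $\alpha=1/2$ and all ages zero, the number of untruncated requests alternates forever between $0$ and $N$. It is the truncation that desynchronizes the agents, so we analyze the truncated system directly.

Random selection above a threshold is studied by fluid limits in [5], with one transmission at a time. The general restless-bandit bounds of [6] concern other policies and need finite, aperiodic arms, whereas ours are unbounded and may be periodic.

The use of entropy for queues that serve classes in proportion to their sizes is due to Bramson [7]; see [8] for closed networks. Those works apply it to fluid models. Our Lemma 2 is a discrete-time version for finite $N$, with an error independent of $N$. The relaxation is Whittle's [9], and the index in Lemma 1 is the known one for functions of age [10]. For the game, comparison with a decoupled control problem is the standard method [11], [12].

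**Contribution:**

- We prove [1, Theorem 2] using only elementary probability and convexity (Theorem 1). No MDP theory, auxiliary policy, fluid limit or mixing estimate is needed. The Frobenius-norm condition of [1] is weakened to a spectral-radius condition (Assumption 1).
- Under the additional control assumptions of [1] (Assumption 2), we prove the $\epsilon$–Nash property with $\epsilon=\mathcal O(1/\sqrt N)$ (Theorem 2). This implies the bound in [1, Theorem 4], which involves the size of the smallest type.

**Organization:** Section II gives the model. Section III contains the entire proof of the scheduling theorem. Section IV treats the game, and Section V concludes.

**Notations:** We write $\|x\|_S^2=x^\top Sx$ and $x^+=\max\{x,0\}$, and $\varrho(\cdot)$ is the spectral radius. For a sequence $v$, we set $v^-[k]=v[k-1]$. Logarithms are natural and $0\log0=0$. Constants $C$ may change between lines. They depend on $\alpha$ and the type parameters, but not on the numbers of agents or the initial ages.

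## II. System Model and Problem Formulation

### A. Consensus Problem

Each agent has a type $\theta$ in a finite set $\Theta$, and there are $N_\theta$ agents of type $\theta$. We omit the type from matrices when it is clear. Agent $i$ evolves as
$$X^i[k+1]=AX^i[k]+BU^i[k]+W^i[k].$$
The noise is centered with covariance $K_W>0$, and $X^i[0]$ has mean $\nu_\theta$ and covariance $\Sigma_x$. All noises, initial states and random choices of the BS are mutually independent.

Let $\zeta^i[k]=1$ if agent $i$ is served in slot $k$, and $\zeta^i[k]=0$ otherwise. When served, its decoder outputs $Z^i[k]=X^i[k]$. Otherwise it outputs $AZ^i[k-1]+BU^i[k-1]$, or $\nu_\theta$ if $k=0$. The control $U^i[k]$ may depend on all agents' estimates up to time $k$ and on their earlier controls. With $Q\ge0$ and $R>0$, the cost of agent $i$ is
$$J_i^N=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\Big(\Big\|X^i[k]-\frac1N\sum_jX^j[k]\Big\|_Q^2+\|U^i[k]\|_R^2\Big).$$

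### B. Centralized Scheduling Problem

The bandwidth is an integer $R_d=\alpha N$, with $\alpha\in(0,1)$ fixed. Ages start from arbitrary nonnegative integers and satisfy $\Delta^i[k+1]=(1-\zeta^i[k])(\Delta^i[k]+1)$. The WAoI at age $j$ is
$$g_\theta(j)=j\sum_{l=0}^{j-1}\operatorname{tr}\big((A^l)^\top A^lK_W\big).$$
This function is nonnegative, strictly increasing and unbounded.

**Problem 1 (Hard bandwidth constraint).** Minimize
$$J^S(\gamma)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{k<T}\sum_i g_{\theta_i}(\Delta^i[k])$$
over scheduling policies $\gamma$ with $\sum_i\zeta^i[k]\le R_d$ for all $k$. Denote the infimum by $J^*$.

**Problem 2 (Relaxation).** Minimize $J^S$ subject only to $\limsup_T\frac1T\mathbb E\sum_{k<T}\sum_i\zeta^i[k]\le R_d$.

**Assumption 1.** For every type, $(1-\alpha)\varrho(A)^2<1$.

This follows from [1, Assumption 2], since $\varrho(A)\le\|A\|_F$. Because $\|A^j\|^{1/j}\to\varrho(A)$, it gives
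$$\sum_j(1-\alpha)^j\|A^j\|^2<\infty,\qquad \sum_j(1-\alpha)^jg_\theta(j)<\infty.\tag{1}$$

## III. Scheduling Problem Analysis

### A. Randomized Scheduling Policy

A *threshold rule* gives each type an integer $\tau_\theta\ge0$ and a probability $q_\theta$. An agent is silent below age $\tau_\theta$ and requests service above it. At age exactly $\tau_\theta$, it *postpones* with probability $q_\theta$, using an independent coin, and otherwise requests. Each rule defines two policies:

- The relaxed policy $\gamma_R$ grants every request.
- The truncated policy $\gamma^d$ grants every request if there are at most $R_d$. Otherwise it grants a uniformly random subset of size $R_d$. A refused agent continues to age, and so requests again.

Under $\gamma_R$, the cycles between services have length $\tau_\theta+1$ or $\tau_\theta+2$, with mean $m_\theta=\tau_\theta+1+q_\theta$. Put $\bar\ell=2+\max_\theta\tau_\theta$. Averaging over cycles gives the total transmission rate $\Lambda$ and the cost:
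$$\Lambda=\sum_\theta\frac{N_\theta}{m_\theta},\qquad J^S(\gamma_R)=\sum_\theta\frac{N_\theta}N\bar g_\theta,\qquad \bar g_\theta=\frac{\sum_{j=0}^{\tau_\theta}g_\theta(j)+q_\theta g_\theta(\tau_\theta+1)}{m_\theta}.$$

If each transmission has price $\lambda\ge0$, a cycle of length $\ell\ge1$ has cost per slot
$$\sigma_\theta(\ell,\lambda)=\frac1\ell\Big(\lambda+\sum_{j<\ell}g_\theta(j)\Big).$$
Call a rule *calibrated* if $\Lambda=R_d$ and, for one common $\lambda$, every cycle length that type $\theta$ uses with positive probability minimizes $\sigma_\theta(\cdot,\lambda)$. This is the optimal relaxed policy of [1], with the randomization chosen as in the proof of [1, Proposition 4]; see also Remark 1.

**Lemma 1.** *A calibrated rule exists. For every calibrated rule, $\bar\ell\le C$ and $\gamma_R$ solves Problem 2.*

*Proof.* The index $w_\theta(\ell)=\sum_{j<\ell}(g_\theta(\ell)-g_\theta(j))$ increases strictly from $w_\theta(0)=0$ to infinity, and
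$$\sigma_\theta(\ell+1,\lambda)-\sigma_\theta(\ell,\lambda)=\frac{w_\theta(\ell)-\lambda}{\ell(\ell+1)}.$$
So $\ell$ is a minimizer exactly when $w_\theta(\ell-1)\le\lambda\le w_\theta(\ell)$.

As $\lambda$ increases, the rate therefore falls from $N$ towards $0$, jumping at prices where some types tie between consecutive lengths. At a jump whose range contains $R_d$, let the tied types take the longer length with probability $q$. By continuity, some $q\in[0,1]$ gives $\Lambda=R_d$.

In any calibrated rule, some type uses a length at most $1/\alpha$, since otherwise $\Lambda<R_d$. Hence $\lambda\le\max_\theta w_\theta(\lfloor1/\alpha\rfloor)$. The inequality $w_\theta(\ell-1)\le\lambda$ now bounds every length in use, so $\bar\ell\le C$.

Finally, let $\sigma_\theta^*=\min_\ell\sigma_\theta(\ell,\lambda)$. Under any policy, cut an agent's first $T$ slots after each transmission. In a piece of length $\ell$, the successive ages are at least $0,\dots,\ell-1$, and only the last piece can lack a transmission. Thus
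$$\sum_{k<T}\big(g_\theta(\Delta^i[k])+\lambda\zeta^i[k]\big)\ge\sigma_\theta^*T-\lambda.$$
Every policy feasible for Problem 2 therefore has $NJ^S\ge\sum_\theta N_\theta\sigma_\theta^*-\lambda R_d$. The policy $\gamma_R$ attains equality, because $\bar g_\theta+\lambda/m_\theta=\sigma_\theta^*$ and $\Lambda=R_d$. ∎

### B. Scheduling with Hard Bandwidth Constraint

Fix any threshold rule and run $\gamma^d$. In each slot, count the following agents of type $\theta$:

- $s_\theta$ are served, and $b_\theta$ are refused.
- Of those at age $\tau_\theta$, $u_\theta$ request and $y_\theta$ postpone.
- $f_\theta=u_\theta+y_\theta^-$ make a fresh request.

A symbol without a subscript denotes the sum over types. We call $b$ the *backlog*.

Write $\langle v\rangle=\lim_T\frac1T\sum_{k<T}\mathbb E\,v[k]$. The ages capped at $\tau_\theta+1$, together with the requests and grants, form a finite Markov chain. This limit therefore exists for every function of the counts in finitely many consecutive slots. It is unchanged by time shifts, so we may ignore finitely many initial slots.

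The agents at age $\tau_\theta$ are those served $\tau_\theta+1$ slots earlier, and each of the $\Omega_\theta$ requests is either fresh or repeated. Hence
$$u_\theta[k]+y_\theta[k]=s_\theta[k-\tau_\theta-1],\qquad \Omega_\theta=f_\theta+b_\theta^-=s_\theta+b_\theta.\tag{2}$$
Sorting the agents by their status at the end of slot $k$ gives
$$N_\theta=\sum_{j=0}^{\tau_\theta}s_\theta[k-j]+y_\theta[k]+b_\theta[k].\tag{3}$$
Given the past, $y_\theta[k]$ is binomial with parameters $s_\theta[k-\tau_\theta-1]$ and $q_\theta$. In particular, $\langle y_\theta\rangle=q_\theta\langle s_\theta\rangle$ and $\langle u_\theta\rangle=(1-q_\theta)\langle s_\theta\rangle$.

We first show that the backlog changes slowly.

**Lemma 2.** $\langle(b-b^-)^2\rangle\le4|\Theta|N$.

*Proof.* Let $\phi(x)=x\log x$ and $M(x,y)=\phi(x+y)-\phi(x)-\phi(y)$. This is $x+y$ times the binary entropy of $x/(x+y)$. It is concave and homogeneous of degree one, hence superadditive.

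If a random variable $z\in[0,n]$ has mean $n\rho$ and variance at most $n\rho(1-\rho)$, then
$$\mathbb E\,M(z,n-z)\ge nM(\rho,1-\rho)-1.\tag{4}$$
This is trivial when $n\rho(1-\rho)=0$. Otherwise, $\log t\le t-1$ gives
$$\mathbb E\phi(z)-\phi(n\rho)=\mathbb E\Big[z\log\frac z{n\rho}\Big]\le\frac{\operatorname{Var}z}{n\rho}\le1-\rho.$$
The corresponding error for $n-z$ is at most $\rho$, and adding the two proves (4).

**Step 1: The coins.** By (2) and shift invariance,
$$\langle\phi(f_\theta)-\phi(s_\theta)\rangle=\langle M(u_\theta,y_\theta^-)\rangle-\langle M(u_\theta,y_\theta)\rangle\le1.\tag{5}$$
Indeed, Jensen's inequality bounds the first term on the right by $\langle s_\theta\rangle M(1-q_\theta,q_\theta)$. By (4), the second is at least this quantity minus $1$.

**Step 2: The selection.** Given the requests, $s_\theta$ is hypergeometric. It satisfies the hypotheses of (4) with $n=\Omega_\theta$ and $\rho=s/\Omega$, taking $\rho=1$ if $\Omega=0$. Summing (4) over types, and using superadditivity, we get respectively
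$$\langle M(s,b)\rangle\le\sum_\theta\langle M(s_\theta,b_\theta)\rangle+|\Theta|,\qquad M(f,b^-)\ge\sum_\theta M(f_\theta,b_\theta^-).$$
By (2), $\langle M(s,b)-M(f,b^-)\rangle=\langle\phi(f)-\phi(s)\rangle$, and the same holds for each type. Subtracting and applying (5) gives
$$\langle\phi(f)-\phi(s)\rangle\le2|\Theta|.\tag{6}$$

**Step 3: Convexity.** Either $s=R_d$, or $s<R_d$ and $f\le\Omega=s$. In both cases $(\log s-\log R_d)(f-s)\ge0$, provided $s>0$. Since $\phi''\ge1/N$ on $(0,N]$, expanding at $s$ gives
$$\phi(f)-\phi(s)\ge(1+\log R_d)(f-s)+\frac{(f-s)^2}{2N}.$$
This also holds when $s=0$, since then $f=0$. Now $f-s=b-b^-$ has average zero, so (6) proves the lemma. ∎

Next, a slowly changing backlog must be small when $\Lambda\le R_d$. The reason is that the agents outside a large backlog are too few to keep the channel full.

**Lemma 3.** $\langle b\rangle\le\bar\ell\,(\Lambda-R_d)^++3\bar\ell^{\,2}|\Theta|^{5/2}\sqrt N$.

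*Proof.* Define the moving average
$$(F_\theta v)[k]=\frac1{m_\theta}\Big(\sum_{j=0}^{\tau_\theta}v[k-j]+q_\theta v[k-\tau_\theta-1]\Big).$$
Let $\xi_\theta[k]=y_\theta[k]-q_\theta s_\theta[k-\tau_\theta-1]$. The binomial variance gives $\langle|\xi_\theta|\rangle\le\sqrt N$, and (3) becomes
$$b_\theta=N_\theta-m_\theta F_\theta s_\theta-\xi_\theta.$$
The operators $F_\theta$ commute. Let $F$ be their product, and $F_{-\theta}$ the product with $F_\theta$ omitted. Each product is a convex combination of delays by at most $D=|\Theta|\bar\ell$ slots. Apply $F_{-\theta}/m_\theta$ to the last identity and sum over types:
$$\Psi:=\sum_\theta\frac{F_{-\theta}b_\theta}{m_\theta}=\Lambda-Fs-\sum_\theta\frac{F_{-\theta}\xi_\theta}{m_\theta}.\tag{7}$$

Consider the window of slots $k-D,\dots,k$. If $b>0$ throughout, then $s=R_d$ throughout, so $(Fs)[k]=R_d$ in (7). Otherwise $b$ vanishes somewhere in the window. Its values there are then at most
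$$V[k]=\sum_{j<D}|b[k-j]-b[k-j-1]|,$$
and so $\Psi[k]\le|\Theta|V[k]$. In either case,
$$\Psi\le(\Lambda-R_d)^++\sum_\theta F_{-\theta}|\xi_\theta|+|\Theta|V.$$
Take averages. We have $\langle\Psi\rangle=\sum_\theta\langle b_\theta\rangle/m_\theta\ge\langle b\rangle/\bar\ell$. Lemma 2 and the Cauchy–Schwarz inequality give $\langle V\rangle\le2D\sqrt{|\Theta|N}$, and the claim follows. ∎

It remains to charge the extra cost to the backlog.

**Lemma 4.** *Under Assumption 1, let $c=\max_\theta\sum_{j\ge0}(1-\alpha)^jg_\theta(\bar\ell+j)$, which is finite by (1). Then*
$$0\le J^S(\gamma^d)-J^S(\gamma_R)\le c\,\langle b\rangle/N.$$

*Proof.* Split the cost in slot $k+1$ according to (3). The agents counted by $s_\theta[k-j]$ have age $j$, and those counted by $y_\theta[k]$ have age $\tau_\theta+1$. Their combined average cost is
$$m_\theta\langle s_\theta\rangle\bar g_\theta=(N_\theta-\langle b_\theta\rangle)\bar g_\theta,$$
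where the equality is the average of (3). Each refused agent costs at least $g_\theta(\tau_\theta+1)\ge\bar g_\theta$. This proves the lower bound.

For the upper bound, group each agent's refusals into maximal runs of consecutive slots. If a run starts in slot $k\ge1$, the agent's age in slot $k+1$ is at most $\bar\ell$. Whatever the past, a request is granted with probability at least $R_d/N=\alpha$. The run thus continues for at least $j$ more slots with probability at most $(1-\alpha)^j$, so its expected total cost is at most $c$.

At most $b[k]$ runs start in slot $k$, and those starting in slot $0$ have finite expected cost by (1). The refused agents therefore contribute at most $c\langle b\rangle$ to the average total cost. ∎

We can now prove the main result.

**Theorem 1** (cf. [1, Theorem 2])**.** *Fix $\alpha=R_d/N$ and suppose that Assumption 1 holds. For every calibrated rule and all initial ages,*
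$$J^S(\gamma_R)\le J^*\le J^S(\gamma^d)\le J^S(\gamma_R)+\frac C{\sqrt N}.$$
*In particular, $\gamma^d$ is asymptotically optimal for Problem 1.*

*Proof.* The first inequality follows from Lemma 1, and the second from the feasibility of $\gamma^d$. Since $\Lambda=R_d$, Lemmas 3 and 4 give the third with constant $3c\bar\ell^{\,2}|\Theta|^{5/2}$. By Lemma 1, this constant is bounded independently of $N$. ∎

**Remark 1.** Reference [1] also gives a closed-form mixing probability, obtained by interpolating the rates of the two threshold policies linearly.

That formula is exact if each agent tosses its coin once and keeps the resulting threshold. Theorem 1 holds for this version too. The proof of Lemma 1 applies with the expected rate in place of $\Lambda$. Conditional on the tosses, Lemmas 3 and 4 apply with at most $2|\Theta|$ types, and independence gives $\mathbb E(\Lambda-R_d)^+\le\sqrt N$.

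If the formula is used with a new coin in every cycle, convexity gives $\Lambda\le R_d$. Lemmas 3 and 4 still show that the two policies differ in cost by $\mathcal O(1/\sqrt N)$. Optimality, however, needs calibration. For one type and $\alpha=3/4$, the formula gives relaxed cost $g(1)/3$, while the optimum is $g(1)/4$.

## IV. $N$ Agent Consensus Problem

Let the BS use $\gamma^d$ with a calibrated rule, and let $\mathbb P$ be the limiting distribution of types.

We use two standard facts of linear control [13]. If $(A,Q^{1/2})$ is observable, some matrix $\Gamma$ satisfies $\varrho(A-\Gamma Q^{1/2})<1$. If $(A,B)$ is also controllable, there is a unique $K>0$ with
$$K=Q+A^\top KA-\Pi^\top S\Pi,$$
where $S=R+B^\top KB$, $L=S^{-1}B^\top$ and $\Pi=LKA$. Put $H=A-B\Pi$. The following conditions are those of [1, Assumptions 3 and 4].

**Assumption 2.** For each type, $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, and $\|H\|+\upsilon<1$, where
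$$\upsilon=\sum_\theta\mathbb P(\theta)\frac{\|Q(\theta)\|\,\|B(\theta)L(\theta)\|}{(1-\|H(\theta)\|)^2}.$$

For a bounded trajectory $\bar X$, the tracking policy of [1] is
$$U[k]=-\Pi Z[k]-Lr_\theta[k+1],\qquad r_\theta[k]=-\sum_{j\ge k}(H^\top)^{j-k}Q\bar X[j].\tag{8}$$
Its mean state satisfies $\hat X_\theta[k+1]=H\hat X_\theta[k]-BLr_\theta[k+1]$ with $\hat X_\theta[0]=\nu_\theta$. The mean-field operator is $\mathcal T(\bar X)=\sum_\theta\mathbb P(\theta)\hat X_\theta$.

**Theorem 2** (cf. [1, Theorems 3(i) and 4])**.** *Under Assumptions 1 and 2, $\mathcal T$ has a unique bounded fixed point. The corresponding policies $\mu^*$ in (8) satisfy*
$$J_i^N(\mu^{*,i},\mu^{*,-i})\le\inf_\pi J_i^N(\pi,\mu^{*,-i})+\frac C{\sqrt N}\qquad\text{for all }i.$$

*Proof.* The map $\mathcal T$ is affine, with a square-summable constant term. Summing two geometric series bounds the norm of its linear part by $\upsilon<1$, on both bounded and square-summable sequences. Its unique bounded fixed point is therefore square-summable, and so are $r_\theta$ and $\hat X_\theta$. All these sequences vanish in the seminorm
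$$|v|_*=\Big(\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|v[k]\|^2\Big)^{1/2}.$$

**Step 1: The other agents average out.** The error $e^j=X^j-Z^j$ obeys $e^j[k]=(1-\zeta^j[k])(Ae^j[k-1]+W^j[k-1])$, whatever the controls. An agent goes unserved in $t$ given consecutive slots with probability at most $(1-\alpha)^{t-\bar\ell}$. Since the schedule is independent of the noise, (1) gives $\mathbb E\|e^j[k]\|^2\le C$.

Under $\mu^*$, the fluctuation $\tilde X^j=X^j-\hat X_{\theta_j}$ satisfies
$$\tilde X^j[k+1]=H\tilde X^j[k]+B\Pi e^j[k]+W^j[k].$$
As $\|H\|<1$, its second moment is at most $C$. Given the schedule, the fluctuations of different agents are independent and centered, so they are uncorrelated. Hence $Y=\frac1N\sum_{j\ne i}X^j$ satisfies $|Y|_*\le C/\sqrt N$. Agent $i$ cannot influence $Y$.

**Step 2: $\mu^{*,i}$ minimizes the uncoupled cost** $J_0(\pi)=|(Q^{1/2}X^i,R^{1/2}U^i)|_*^2$. Drop the index $i$ and suppose that $J_0(\pi)<\infty$. Given the schedule, $e[k]$ is centered and depends only on randomness that has not been transmitted. It is thus orthogonal to $U[k]+\Pi Z[k]$. Completing squares gives
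$$\begin{aligned}\mathbb E\sum_{k<T}\big(\|X[k]\|_Q^2+\|U[k]\|_R^2\big)={}&\mathbb E\|X[0]\|_K^2-\mathbb E\|X[T]\|_K^2+T\operatorname{tr}(KK_W)\\&+\mathbb E\sum_{k<T}\big(\|\Pi e[k]\|_S^2+\|U[k]+\Pi Z[k]\|_S^2\big).\end{aligned}\tag{9}$$
Under $\mu^*$, the boundary terms are bounded and $U+\Pi Z$ is square-summable. So
$$J_0(\mu^*)=\kappa^2:=\operatorname{tr}(KK_W)+|S^{1/2}\Pi e|_*^2\le C.$$
Under $\pi$, the state is the output of the stable system $A-\Gamma Q^{1/2}$ with input $\Gamma Q^{1/2}X+BU+W$, so $|X|_*<\infty$. Each interval $[T,T+\sqrt T]$ therefore contains a time $T'$ with $\mathbb E\|X[T']\|^2=\mathcal O(\sqrt T)$. Evaluating (9) at these times, where $T'/T\to1$, gives $J_0(\pi)\ge\kappa^2$.

**Step 3: Comparison.** By definition,
$$\sqrt{J_i^N}=\big|\big(Q^{1/2}((1-\tfrac1N)X^i-Y),\,R^{1/2}U^i\big)\big|_*.$$
The triangle inequality and Steps 1 and 2 give, for every $\pi$,
$$\sqrt{J_i^N(\mu^{*,i},\mu^{*,-i})}\le\kappa+\frac C{\sqrt N},\qquad\sqrt{J_i^N(\pi,\mu^{*,-i})}\ge\Big(1-\frac1N\Big)\kappa-\frac C{\sqrt N}.$$
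Since $\kappa\le C$, the first cost exceeds the second by at most $C/\sqrt N$. ∎

**Remark 2.** The linear recursion for the mean field asserted in [1, Theorem 3(ii)] is neither used nor proved here. Square-summability is enough.

## V. Conclusion

We have proved the $\mathcal O(1/\sqrt N)$ optimality gap of calibrated, uniformly truncated WAoI scheduling, for finitely many types, a fixed bandwidth ratio and Assumption 1. An entropy inequality bounds the increments of the backlog, a count of the agents bounds its size, and a geometric series bounds its cost. Under the additional Assumption 2, the $\epsilon$–Nash property follows at the same rate. The backlog estimates do not involve the cost function, so Theorem 1 holds for any nonnegative, strictly increasing, unbounded age costs with $\sum_j(1-\alpha)^jg_\theta(j)<\infty$.
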